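\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Lup}{\overline{\Lambda}}
\newcommand{\Llo}{\underline{\Lambda}}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\sgn}{sgn}

\title{Uncomputability of the Erasures-Only Capacity Region of the Broadcast Channel with Degraded Message Sets, and of the Mismatch Capacity}
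\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-receiver broadcast channel with degraded message sets is studied when the receivers may erase but may never output a wrong message. Although the ordinary capacity region has a single-letter formula, this erasures-only region is shown to be uncomputable. No algorithm, given a finite channel with rational transition probabilities, approximates the largest value of $\frac23R_1+R_2$ within a fixed number of bits. A variant of the construction lets one decoder with a prescribed metric play the part of both receivers. It shows that the mismatch capacity of a point-to-point discrete memoryless channel, with an integer-valued additive metric, is uncomputable in the same sense. Both results concern the family of all finite channels, with no bound on the alphabet sizes. Both rest on the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick for finite permutation actions.
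\end{abstract}

\section{Introduction}
A decoder that may erase can make undetected errors much rarer than ordinary errors. Forney~\cite{Forney} quantified this tradeoff. On some channels, undetected errors can be avoided altogether at positive rates while the erasure probability vanishes. The supremum of these rates is the {\em erasures-only}, or zero-undetected-error, capacity. It equals the Shannon capacity for acyclic and, more generally, factorizable channels~\cite{PS,CN}. For general channels it has a multi-letter expression~\cite{CN,ACZ}.

Tan~\cite{Tan} brought erasure decoding to the broadcast channel with degraded message sets, or asymmetric broadcast channel (ABC). He analyzed a decoder that treats the cloud center and the satellite of a superposition code separately. Cao and Tan~\cite{CaoTan} then found the exact exponents of random superposition codes. Since K\"orner and Marton~\cite{KM} determined the capacity region of the ABC, one may hope to determine how much of this region survives a demand for very small undetected error. We show that, in the limiting case of no undetected errors, the question has no computable answer.

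Erasures-only decoding is a special case of decoding with a prescribed additive metric~\cite{CN}. Finding the resulting {\em mismatch capacity} of a discrete memoryless channel has been open since the early 1980s; see~\cite{survey}. Superposition codes give some of the best lower bounds, and single-letter upper bounds appear in~\cite{KG,SB}. Our second result shows that a metric can force a good code to behave like a broadcast code. It follows that the mismatch capacity is uncomputable too.

The closest earlier results concern other models. Li~\cite{Li} proved that solvability of network coding is undecidable. Recent uncomputability theorems for relay and interference channels, due to Peng and others, are reviewed in~\cite{Gauss}, which treats Gaussian networks. The quantum capacity is treated in~\cite{Quantum}. In the two models considered here the ordinary capacity is computable, and the decoding requirement alone causes the difficulty.

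Several ingredients are borrowed. The undecidable problem comes from~\cite{BCLV,BCV}. The use of two primes in Sec.~\ref{sec:con} is Alon's~\cite{Alon}, and builds on~\cite{Haemers,FW}. Nair and Yazdanpanah~\cite{NY} found multi-letter gains for a broadcast channel with two strong receivers and one weak receiver, which suggests the functional~\eqref{eq:Lam}. Our main technical step is a stability theorem for this functional (Lemma~\ref{lem:rigid}).

\section{Preliminaries and System Model}
Logarithms are to base two, $h$ is the binary entropy function, and $[n]=\{1,\ldots,n\}$. All alphabets are finite. A channel is given to an algorithm as a matrix of rational numbers.

An ABC is a channel $W:\calX\to\calY\times\calZ$ with independent uniform messages $M_1,M_2$ of rates $R_1,R_2$. Terminal $\calY$ decodes both messages and terminal $\calZ$ decodes $M_2$. Each of the three estimates may be an erasure. As in~\cite{Tan}, $e_j$ and $\hat e_j$ are the average total and undetected error probabilities for $M_j$ at $\calY$. Those at $\calZ$ are $e_\calZ$ and $\hat e_\calZ$. The {\em erasures-only region} $\mathscr C_0(W)$ is the closure of the set of rate pairs attainable with
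\[
\hat e_1=\hat e_2=\hat e_\calZ=0,\qquad e_1,e_2,e_\calZ\to0 .
\]
We consider one value of its support function,
\[
\sigma(W):=\max\{\tfrac23R_1+R_2:(R_1,R_2)\in\mathscr C_0(W)\}.
\]

For a channel $W:\calX\to\calY$ and a metric $\omega:\calX\times\calY\to\mathbb Z$, the mismatched decoder selects a codeword $\mathbf x'$ minimizing $\sum_i\omega(x'_i,y_i)$. The {\em mismatch capacity} $C(W,\omega)$ is the supremum of the rates at which its average error probability can vanish. Our arguments apply to every convention for ties.

An {\em action} is a tuple $\pi=(\pi_1,\ldots,\pi_d)$ of permutations of some $[n]$, one for each of $d$ generators. A word $w$ in the generators and their inverses acts by applying its letters from left to right. The fraction of points that it fixes is $\fix(w)$. We use two external results.

\begin{fact}[{\cite[Main Thm.~II]{BCLV} with \cite[Thm.~1.1]{BCV}}]\label{f:AL}
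From a Turing machine one can compute a finite set $\calK$ of words and a family $\mathcal P$ of subsets of $\calK$ with the following property. Call a point of an action bad if the set of words in $\calK$ that fix it is not in $\mathcal P$. The infimum over all actions of the fraction of bad points is zero if and only if the machine halts.
\end{fact}

In the language of~\cite{BCLV}, a certain subgroup test has sofic value one if and only if the machine halts. Here $\calK$ collects the words of its challenges, and $\mathcal P$ consists of the patterns that pass every challenge of positive probability.

\begin{fact}[Friedgut, Kalai and Naor~\cite{FKN}]\label{f:FKN}
If $g:\{\pm1\}^k\to\{\pm1\}$ has Fourier weight $w_1$ on level one, then $g$ differs from some function $\pm x_i$ on a fraction $O(1-w_1)$ of the cube. The implied constant is absolute.
\end{fact}

\section{Channel Constructions}\label{sec:con}
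A {\em linear erasure channel} $V$ of width $d$ has input $(a,b)\in\bbF_2^d\times\bbF_2^d$. Its state $\Sigma$ is a random list of linear forms. The state is independent of the input and takes finitely many values, with rational probabilities. The output is $(\Sigma,O)$, where $O$ lists the values of the forms at the input. Let $\rho\le2d$ be the expected rank of $\Sigma$.

Fix such a $V$ and primes $p_1<p_2<2p_1$. Put
\[
N:=p_1p_2-1,\qquad \kappa:=p_2\log(N+1),
\]
so that $\kappa=o(N)$ as $p_1\to\infty$. An input to $N$ independent copies of $V$ is again written $(a,b)$, now with {\em blocks} $a_t,b_t\in\bbF_2^N$ for $t\in[d]$. Let $\calN$ be the set of $(a,b)$ in which every $a_t$ has Hamming weight divisible by $p_1$ and every $b_t$ has weight divisible by $p_2$.

{\em The broadcast channel $W_N$.} The input is $(a,b,g)$ with $g\in\bbF_2^{6dN}$. Terminal $\calY$ receives $g$ and $(a,b)+\nu$. The noise $\nu$ is zero with probability $1-1/N$, and is otherwise drawn uniformly from $\calN$. Terminal $\calZ$ receives the outputs of the $N$ copies of $V$. Independently, it receives $g$ with probability $2/3$ and an erasure otherwise.

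{\em The mismatched pair $(W'_N,\omega_N)$.} Let $K:=2N(2dN+1)$. The input is $x=(a,b,u)$, with a {\em label} $u\in\bbF_2^K$. The output $y$ is $x$ itself together with $N$ independent states of $V$. For a candidate $x'=(a',b',u')$, let $v=(a',b')-(a,b)$. Call $v$ {\em visible} if some form in these states is nonzero on it. Define
\[
\omega_N(x',y):=\begin{cases}
0,&u'=u,\ v=0,\\
-1,&u'=u,\ v\in\calN\setminus\{0\},\\
2d+1,&u'=u,\ v\notin\calN,\\
-K,&u'\ne u,\ v\text{ not visible},\\
K^2,&u'\ne u,\ v\text{ visible}.
\end{cases}
\]

The purpose of $\calN$ is as follows. If differences in $\calN$ cause confusion, then the $a$-blocks alone, or the $b$-blocks alone, carry almost no information. But a block that is sent once as an $a$-block and once as a $b$-block is protected, even if the two copies are sent at different times.

\section{Main Result and Interpretation}
\subsection{Preliminary Definitions}
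Let $P$ be a law for the input $(A,B)$ to $n$ uses of $V$, with bits $A_{t,i},B_{t,i}$ for $t\in[d]$ and $i\in[n]$. Define
\begin{equation}\label{eq:Lam}
\Lambda(P):=\tfrac1n\big[\tfrac13H(A)+\tfrac13H(B)-H(O^n|\Sigma^n)\big].
\end{equation}
For an action $\pi$, let $P_\pi$ be the law under which $A$ is uniform and $B_{t,\pi_t(i)}=A_{t,i}$ for all $t,i$. Put
\[
\Lup(V):=\sup_{n,P}\Lambda(P),\qquad \Llo(V):=\sup_\pi\Lambda(P_\pi).
\]

An {\em effective converse} for a quantity such as $\sigma(W)$ is an algorithm that, given an instance, prints a finite or infinite list of rational upper bounds on that quantity. Its {\em gap} at the instance is the infimum of the list minus the true value.

\subsection{Main Result}
\begin{theorem}\label{t:abc}
Every effective converse for $\sigma$ has unbounded gap over the finite ABCs with rational transition probabilities. In particular, for no constant $c$ does an algorithm approximate $\sigma(W)$ within $c$ bits for all such $W$.
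\end{theorem}

\begin{theorem}\label{t:mm}
The same two statements hold for $C(W,\omega)$ over finite rational channels and integer-valued metrics. They hold even for channels whose output is the input together with an independent random variable.
\end{theorem}

Both theorems are derived from the following proposition.

\begin{proposition}\label{p:ent}
No algorithm, given a linear erasure channel $V$, prints a list of rationals whose infimum always lies in $[\Llo(V),\Lup(V)]$.
\end{proposition}

\subsection{Interpretation and Comments}
First, a single-letter formula that optimizes information quantities over auxiliary variables of computably bounded cardinality can be approximated by a grid search. No such formula describes $\mathscr C_0$ or the mismatch capacity. Nor can a computable hierarchy of upper bounds converge to them.

Second, the converse half of Theorem~\ref{t:abc} uses only $\hat e_1=0$ and $e_1,e_\calZ\to0$. The theorem therefore remains true if undetected errors are forbidden only for $M_1$ at terminal $\calY$.

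Third, let $w_{\min}$ be the least positive entry of $W$. A nonzero undetected error probability is at least $w_{\min}^n$ divided by the number of message pairs. Hence $\mathscr C_0$ is also the region for vanishing total errors and undetected error exponents exceeding $\log(|\calX|/w_{\min})$. The optimal tradeoff between the rates and the exponents studied in~\cite{Tan,CaoTan} is thus uncomputable as well.

Finally, we do not exhibit one channel whose capacity is a noncomputable number, and we make no claim for fixed alphabets. The computability of the point-to-point erasures-only and zero-error capacities is not decided here.

\section{Proof of Main Result}
The first two subsections deduce the theorems from Proposition~\ref{p:ent}. The remaining four prove the proposition.

\subsection{Erasures-Only Coding for the Broadcast Channel}\label{s:abc}
We show that
\begin{equation}\label{eq:abc}
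N\Llo-2d\le\sigma(W_N)-N(4d+\rho)\le N\Lup+d\kappa+2d .
\end{equation}

\begin{lemma}\label{lem:rank}
Consider a set of length-$n$ sequences $(\mathbf a,\mathbf b)$, no two of which differ by an element of $\calN^n$. If they all have the same $\mathbf a$, or all have the same $\mathbf b$, then there are at most $2^{nd\kappa}$ of them.
\end{lemma}
\begin{proof}
Suppose that $\mathbf a$ is common; the other case is the same with $p_1$. Over $\bbF_{p_2}$, the matrix with entries
\[
\textstyle\prod_{t,i}\big(1-d_{\rm H}(b_{t,i},b'_{t,i})^{p_2-1}\big)
\]
is the identity on the given set. The Hamming distance $d_{\rm H}$ is affine in the $N$ bits of $b'_{t,i}$. Each factor therefore lies in the span of at most $(N+1)^{p_2-1}$ monomials in these bits. So the rank is at most $2^{nd\kappa}$.
\end{proof}

{\em Achievability.} Fix an action $\pi$, and extend it to $[n]$ by taking disjoint copies. Other blocklengths are handled by padding. Let $\calL$ be the space of $(\mathbf a,\mathbf b)$ with $b_{t,\pi_t(i)}=a_{t,i}$ for all $t,i$. It has dimension $ndN$. A weight divisible by both primes is zero, because $N<p_1p_2$. Hence:
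\begin{quote}
$(*)$ If $\mathbf v\in\calL$ and its letters at times $i$ and $\pi_t(i)$ lie in $\calN$, then its block $a_{t,i}$ is zero.
\end{quote}
Given the states, let $J$ be the rank of the map from $(\mathbf a,\mathbf b)$ to the values of all the forms, minus the rank of its restriction to $\calL$. By the law of large numbers, $J/n$ tends in probability to
\[
j:=N\big(\rho+\Lambda(P_\pi)-\tfrac23d\big)\in[0,2dN].
\]

Draw the cloud centers uniformly from the whole input space. Form each satellite by adding an independent uniform element of $\calL$ to the $(\mathbf a,\mathbf b)$-part of its center. A decoder outputs a message only if all codewords that can produce its observation agree on that message. There are then no undetected errors.

At $\calZ$, let $n'$ be the number of unerased letters $g_i$. A given wrong cloud can produce the observation with probability at most $2^{-J-6dNn'}$. So any $R_2<4dN+j$ gives $e_\calZ\to0$ on average over the code. Such a rate is below $6dN$, so $\calY$ identifies the cloud from $\mathbf g$.

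Let $I$ be the set of times with nonzero noise. By $(*)$, a satellite that can produce the observation at $\calY$ differs from the transmitted one only in blocks with a copy at a time in $I$. This leaves at most $2^{2dN|I|}$ elements of $\calL$. Since $|I|\le n/N+o(n)$ with high probability, any $R_1<dN-2d$ gives $e_1\to0$. This proves the lower bound in~\eqref{eq:abc}.

{\em Converse.} Write the random codeword as $(A,B,G)$. Fix the noise sequence and $m_2$. Call $m_1$ good if $\calY$ decodes it correctly under this noise.

Take two good messages whose codewords $\mathbf x,\mathbf x'$ have the same $\mathbf g$ and agree at all times in $I$. Their difference cannot lie in $\calN^n$. Otherwise the output obtained from $\mathbf x$ would have positive probability under $\mathbf x'$, contradicting $\hat e_1=0$.

By Lemma~\ref{lem:rank}, the noise, $M_2$, $G$, $A$ and the letters in $I$ leave at most $2^{nd\kappa}$ good messages. Given $G$, describing the letters in $I$ costs at most $2dN\,\bbE|I|\le2dn$ bits. Fano's inequality gives
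\begin{equation}\label{eq:R1}
nR_1\le H(G|M_2)+H(A|G,M_2)+nd(\kappa+2)+o(n).
\end{equation}
The same bound holds with $B$ in place of $A$.

At $\calZ$, the chain rule shows that the unerased part of $G$ has entropy at least $\frac23H(G|M_2)$ given $M_2$ and the erasure pattern. Writing $O$ and $\Sigma$ for all $nN$ uses of $V$, we get
\begin{align*}
nR_2\le{}&nN(4d+\rho)-\tfrac23H(G|M_2)\\
&-H(O|\Sigma,G,M_2)+o(n).
\end{align*}
Add one third of each version of~\eqref{eq:R1}. The terms $H(G|M_2)$ cancel. For each value of $(G,M_2)$, the remaining entropies contribute at most $nN\Lup$. This proves~\eqref{eq:abc}.

\subsection{Coding for the Mismatched Decoder}
We show that
\begin{align}
N\Llo-4d-1&\le C(W'_N,\omega_N)-N(\tfrac d3+\rho)\nonumber\\
&\le N\Lup+d\kappa+2d+2.\label{eq:mm}
\end{align}
The transmitted codeword always has total metric zero.

{\em Achievability.} Keep $\calL$, $J$ and $j$ as above. The code consists of $2^{nR_2}$ clouds. Each cloud is a uniformly random coset of $\calL$, with one uniformly random label sequence attached.

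Consider a competitor in the correct cloud, with difference $\mathbf v\in\calL\setminus\{0\}$. Suppose that $s$ letters of $\mathbf v$ lie outside $\calN$. By $(*)$, we have $s\ge1$, and every nonzero letter in $\calN$ shares a block with one of these $s$ letters. There are thus at most $2ds$ letters of metric $-1$. The total is at least $(2d+1)s-2ds>0$.

Now consider a wrong cloud. Its labels agree with the true ones at $n/N$ or more times with probability at most $2^{n-Kn/N}$. At most $2^{n(1+4d)}$ vectors of form values are supported on $2n/N$ or fewer times. So the cloud contains a word whose difference is visible at $2n/N$ or fewer times with probability at most $2^{n(1+4d)-J}$.

If $R_2<j-4d-1$, then with high probability neither event occurs for any wrong cloud. Every word in a wrong cloud then has metric at least $K^2n/N-Kn>0$. If $j\le4d+1$, we use one cloud. The total rate is $dN+R_2$, which gives the lower bound in~\eqref{eq:mm}.

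{\em Converse.} Consider codes of rate $R$ with vanishing error probability, and write the codeword as $(A,B,U)$. A codeword is never decoded correctly if a different codeword has the same labels and differs from it by an element of $\calN^n$. Lemma~\ref{lem:rank} and Fano's inequality therefore give
\[
nR\le H(U)+H(A|U)+nd\kappa+o(n).
\]
This also holds with $H(A|U)$ replaced by $H(B|U)$, or by $ndN$. Averaging the three bounds,
\begin{align}
nR\le{}&H(U)+\tfrac13H(A|U)+\tfrac13H(B|U)\nonumber\\
&+\tfrac13ndN+nd\kappa+o(n).\label{eq:avg}
\end{align}

Next we treat $(\Sigma,O)$ as an auxiliary output, in the spirit of~\cite{KG,SB}. Draw a second codeword, with labels $U'$, independently from the posterior law given $(\Sigma,O)$. Its difference from the transmitted word is nowhere visible. So its metric is at most $(2d+1)n-Kd_{\rm H}(U,U')$.

Correct decoding requires this to be nonnegative. Hence $K\,\bbE d_{\rm H}(U,U')\le(2d+1)n+o(n)$, and
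\[
H(U|\Sigma,O)\le H(U|U')\le(2d+2)n+o(n).
\]
It follows that
\[
H(U)\le nN\rho-H(O|\Sigma,U)+(2d+2)n+o(n).
\]
Substituting this in~\eqref{eq:avg} proves~\eqref{eq:mm}.

{\em Deduction of the theorems.} Suppose that an effective converse for $\sigma$ has gap at most $c$. Given $V$, run it on all the channels $W_N$ in parallel. Whenever it prints $s$ for $W_N$, print $(s+2d)/N-4d-\rho$. By~\eqref{eq:abc}, every printed number is at least $\Llo$. Their infimum is at most $\Lup$, since $\kappa=o(N)$. This contradicts Proposition~\ref{p:ent}.

An approximation within $c$ bits would give an effective converse with gap at most $2c$, so Theorem~\ref{t:abc} follows. Theorem~\ref{t:mm} follows from~\eqref{eq:mm} in the same way.

\subsection{A Normal Form for the Undecidable Problem}
A {\em triangle word} has the form $t_1^{s_1}t_2^{s_2}t_3^{s_3}$, with three distinct generators and $s_1,s_2,s_3\in\{0,\pm1\}$. Its triangle has vertices $t_1,t_2,t_3$.

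\begin{lemma}\label{lem:nf}
From a Turing machine one can compute a finite set $\mathcal T$ of triangle words in generators $[d]$, and integers $c_0$, $c_w\ge1$ and $c_t\ge0$, such that
\[
\Psi(\pi):=c_0+\sum_{w\in\mathcal T}c_w(1-\fix(w))+\sum_{t\in[d]}c_t\fix(t)
\]
is nonnegative, and $\inf_\pi\Psi=0$ if and only if the machine halts. The triangles of the words are edge-disjoint, and their union $\Gamma$ has no other triangles.
\end{lemma}
\begin{proof}
Take $\calK,\mathcal P$ from Fact~\ref{f:AL}, and add generators $y_{w,0},y_{w,1}$ for $w\in\calK$. The quantity
\[
\Phi(u,v):=1-\fix(u)-\fix(v)+2\fix(uv)
\]
is at least the fraction of points fixed by both or by neither of $u,v$. Consequently
\begin{align*}
\Psi_0:={}&\sum_{w\in\calK}\big[\Phi(w,y_{w,0})+\Phi(y_{w,0},y_{w,1})\big]\\
&+\sum_{Q\subseteq\calK,\ Q\notin\mathcal P}\fix\Big(\prod_{w\in\calK}y_{w,\bone\{w\in Q\}}\Big)
\end{align*}
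is at least the fraction of bad points.

Conversely, take an action of the old generators on $[n]$, and let them act on the first factor of $[n]\times\bbF_2^{\calK\times\{0,1\}}$. Let $y_{w,l}$ flip bit $(w,l)$ over the point $i$, unless $\bone\{w\text{ fixes }i\}=l$. Then $\Psi_0$ equals the fraction of bad points. So $\Psi_0$ has the infimum described in Fact~\ref{f:AL}.

In a term $\pm c\fix(w)$, we may replace one occurrence of a subword $v$ by a new generator $y$, and add $c(1-\fix(y^{-1}v))$. This never lowers the value, and it preserves the value when $y=v$. The infimum is therefore unchanged.

Use this move on subwords of length two until all the original words have length at most one. Every nonconstant term is then $c\fix(t)$ or $c(1-\fix(w))$, with $c>0$ and $w$ of length at most three. Next apply the move twice in succession to each letter of these words $w$. Finally, pad all words of length less than three in the terms $c(1-\fix(w))$ with new generators of exponent zero. The triangles are now edge-disjoint, and every other cycle of $\Gamma$ has length at least five.
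\end{proof}

\subsection{The Value of Permutation Inputs}\label{s:perm}
Here and in Sec.~\ref{s:end}, implied constants depend only on the data of Lemma~\ref{lem:nf} and can be computed from them. The parameter $\tau>0$ is a rational below a computable threshold.

Choose rationals $\frac3{10}\ge\theta_1>\cdots>\theta_d\ge\frac1{10}$, and put
\begin{gather*}
q_t:=(1-\theta_t)^2,\qquad\gamma_t:=c_t/q_t,\\
\gamma_w:=\frac{c_w}{q_{t_1}q_{t_2}q_{t_3}(4-q_{t_1}-q_{t_2}-q_{t_3})}.
\end{gather*}
Give the letters $t$, $t^{-1}$ and $t^0$ the (entry, exit) bits $(a_t,b_t)$, $(b_t,a_t)$ and $(a_t,a_t)$, respectively. The state of the channel $V_\tau$ records the following independent choices.
\begin{enumerate}
\item Each of the {\em basic} forms $a_t$ and $b_t$ is included with probability $\theta_t$.
\item For $w\in\mathcal T$, take the three forms obtained by adding the exit bit of a letter to the entry bit of the cyclically next letter. They are included with probabilities $\tau$, $\tau$ and $\gamma_w\tau$.
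\item For each $t$, either $a_t$, or $b_t$, or neither is included. The first two outcomes have probabilities $\tau$ and $\gamma_t\tau^2$.
\end{enumerate}
The forms in items 2 and 3 are called {\em tests}.

\begin{lemma}\label{lem:val}
There is a computable rational $\lambda_\tau$ such that $\Lambda(P_\pi)=\lambda_\tau-\tau^3\Psi(\pi)+O(\tau^4)$ for every action $\pi$.
\end{lemma}
\begin{proof}
Regard the $dn$ independent bits $A_{t,i}$ as vertices. The forms in item 2, over all times, are the edges of an $n$-fold covering graph of $\Gamma$. The triangle of $w$ has $n\fix(w)$ closed lifts.

Keep the included edges, and mark a vertex if item 1 or item 3 reveals it. Let $L$ be the number of components with no mark. The rank of the observed forms is $dn-L$, so $\Lambda(P_\pi)=\bbE L/n-d/3$.

First replace the exclusive choices in item 3 by independent ones, one pair $(t,i)$ at a time. Each replacement increases $\bbE L$ by $\gamma_t\tau^3$ times a probability. This is the probability that, with this choice omitted, the vertices carrying $A_{t,i}$ and $B_{t,i}$ lie in the same unmarked component. It equals $q_t\bone\{\pi_t(i)=i\}+O(\tau)$. The total increase is
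\[
\textstyle n\tau^3\sum_tc_t\fix(t)+O(n\tau^4).
\]

Now the vertices are unmarked independently, with probabilities $q'_t=q_t+O(\tau)$. For an edge set $\mathcal E$, let $f(\mathcal E)$ be the expected number of unmarked components when exactly $\mathcal E$ is kept. Put $\tilde f(\mathcal E):=\sum_{\mathcal E'\subseteq\mathcal E}(-1)^{|\mathcal E\setminus\mathcal E'|}f(\mathcal E')$. Then
\[
\textstyle\bbE L=\sum_{\mathcal E}\tilde f(\mathcal E)\,\bbP(\text{all edges of }\mathcal E\text{ are kept}).
\]
By additivity, $\tilde f$ vanishes on disconnected sets. On a connected set of $k\ge1$ edges it is at most $2^k(k+1)$ in modulus, and it depends only on the graph formed by these edges and the types $t$ of its vertices. The degrees are bounded, so there are $n\,2^{O(k)}$ such sets. The sets with $k\ge4$ therefore contribute $O(n\tau^4)$.

Every star and every nonbacktracking walk in $\Gamma$ has exactly $n$ lifts. So the terms with $k\le3$ depend on $\pi$ in only one way: each closed lift of a triangle replaces three paths of length three. Write $x,y,z$ for the values of $q'$ on the triangle. On the closed lift, $\tilde f=xy+yz+zx-2xyz$. On the paths, $\tilde f$ is $yz(1-x)^2$ and its cyclic shifts. The difference is $xyz(4-x-y-z)$.

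Multiplying by $\gamma_w\tau^3$, each closed lift adds $c_w\tau^3+O(\tau^4)$. This proves the formula with a term $\lambda_\tau$ independent of $\pi$. We may take $\lambda_\tau=\Lambda(P_\pi)+\tau^3\Psi(\pi)$ for the action on one point.
\end{proof}

\subsection{A Stability Lemma}
This subsection treats a single pair of binary sequences, written with values $\pm1$. All implied constants are absolute. For a set $T$ of coordinates of $X=(A,B)$, we write $X_T=(A_T,B_T)$. Random sets are always included in the conditioning.

\begin{lemma}\label{lem:rigid}
Let $A,B\in\{\pm1\}^n$ be random and let $\epsilon\ge0$. Put $F(\alpha,\beta):=H(X_T)$, where $T$ contains each $A$-coordinate with probability $\alpha$ and each $B$-coordinate with probability $\beta$, independently. Let $S_0$ be such a set with $\alpha=\beta=\frac1{10}$. Suppose that
\begin{align}
|F(\alpha,\beta)-(\alpha+\beta-\alpha\beta)n|&\le\epsilon n,\label{eq:ha}\\
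\Var\phi(X)&\le3\mmse(\phi(X)|X_{S_0})\label{eq:hb}
\end{align}
for all $\alpha,\beta\in[0,1]$ and all real functions $\phi$. Then some permutation $\pi$ satisfies $\sum_iH(A_iB_{\pi(i)})=O(\epsilon^{3/4}n)$.
\end{lemma}
\begin{proof}
We may assume $\epsilon\le1$. Enlarge $S_0$ to a uniformly random set $S$ by adding each other coordinate with probability $4/9$. Let $\bar S$ be $S$ with its $B$-part complemented. For an $A$-coordinate $e$, put
\[
\mu_e(T):=\bbE[A_e|X_{T\setminus\{e\}}],\quad k_e(T):=\bone\{|\mu_e(T)|>\tfrac12\}.
\]
Unconditioned $\bbE$ and $\bbP$ below also average over a uniform $e$. Let
\[
\eta:=\epsilon^{7/8}+|\bbE\,\mu_e(S)\mu_e(\bar S)|.
\]
We bound the errors in terms of $\eta$, and bound $\eta$ at the end.

{\em Step 1: A bit is either nearly known or nearly unbiased.} Let $T$ be $S_0$ or $S$, let $\theta$ be its density, and write $\mu=\mu_e(T)$. Define
\[
\psi(x):=1-h\Big(\frac{1+x}2\Big)=\sum_{l\ge1}\frac{x^{2l}}{2l(2l-1)\ln2}.
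\]
The derivative $\partial_\alpha F=\sum_eH(A_e|X_{T\setminus\{e\}})$ is nonincreasing in $\alpha$. At $(\theta,\theta)$ it lies between the difference quotients over $[0,\theta]$ and $[\theta,1]$. So~\eqref{eq:ha} gives $\bbE\psi(\mu)=\theta+O(\epsilon)$. Since $H(A|X_T)=F(1,\theta)-F(\theta,\theta)$, it also gives
\begin{equation}\label{eq:tc}
\textstyle\sum_eH(A_e|X_T)-H(A|X_T)=O(\epsilon n).
\end{equation}

Obtain $\tilde A$ from $A$ by flipping each coordinate outside $T$ with probability $1/4$. The chain rule gives $H(B_T|\tilde A)\ge\theta H(B|\tilde A)$. Also $I(B;\tilde A)\le I(A;\tilde A)$. Hence
\[
I(\tilde A;B_T)\le\theta n\big[\theta+(1-\theta)\psi(\tfrac12)\big]+O(\epsilon n).
\]
On the other hand, $H(\tilde A)\ge H(A)$, and $H(\tilde A|B_T)$ is at most $H(A_T|B_T)+\sum_{e\notin T}H(\tilde A_e|X_T)$. Hence
\[
I(\tilde A;B_T)\ge\theta^2n+(1-\theta)n\,\bbE\psi(\mu/2)-O(\epsilon n).
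\]
Thus $\bbE\psi(\mu/2)/\psi(\frac12)\le\theta+O(\epsilon)$. The series for $\psi$ yields
\begin{align*}
\psi(x)&\le x^2-\tfrac14x^2(1-x^2),\\
\psi(x/2)/\psi(\tfrac12)&\ge x^2-\tfrac1{18}x^2(1-x^2).
\end{align*}
The first bound uses $\psi(1)=1$ and $1/(2\ln2)<3/4$. The second uses $x^{2l}\ge x^2-(l-1)x^2(1-x^2)$ and $\sum_{l\ge2}\frac{l-1}{l(2l-1)}4^{1-l}\le\frac1{18}$. Combining these estimates,
\begin{equation}\label{eq:pol}
\bbE\mu^2(1-\mu^2)=O(\epsilon),\qquad\bbE\mu^2=\theta+O(\epsilon).
\end{equation}
By symmetry, \eqref{eq:tc} and~\eqref{eq:pol} also hold for $B$.

With $k=k_e(T)$, we have $\bbE[k(1-\mu^2)+(1-k)\mu^2]=O(\epsilon)$. Equivalently,
\begin{equation}\label{eq:round}
\bbE(\mu-kA_e)^2=\bbE|k-\mu^2|=O(\epsilon).
\end{equation}
In particular $\bbE k=\theta+O(\epsilon)$.

{\em Step 2: One coordinate decides whether a bit is known.} Conditioning reduces mean square error, so
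\[
\bbE\,k_e(S_0)(1-\mu_e(S)^2)\le\bbE\,k_e(S_0)(1-\mu_e(S_0)^2)=O(\epsilon).
\]
Expanding the square and using~\eqref{eq:pol} gives $\bbE(A_e-\mu_e(S)-\mu_e(\bar S))^2=O(\eta)$. With~\eqref{eq:round}, these two estimates imply
\begin{align}
\bbP(k_e(S_0)>k_e(S))&=O(\eta),\label{eq:mono}\\
\bbP(k_e(S)+k_e(\bar S)\ne1)&=O(\eta).\label{eq:comp}
\end{align}

Fix $(X,e)$, and let $\bbE'$ average over the sets only. View $g:=2k_e(S)-1$ as a Boolean function of $S$, with level-one weight $w_1$. Put
\[
\bar g:=\bbE'[g|S_0]-\bbE'g,\qquad z:=\tfrac19(10k_e(S_0)-1).
\]
The conditional mean given $S_0$ of each $\pm1$ membership variable of $S$ has second moment $1/9$. The Fourier expansion of $g$ therefore gives
\[
\bbE'\bar g^2\le\tfrac19w_1+\tfrac1{81}(1-w_1).
\]
By~\eqref{eq:comp}, $\bbE|\bbE'g|=O(\eta)$. With~\eqref{eq:mono}, this gives $\bbE z\bar g=\frac19+O(\eta)$. Also $\bbE z^2=\frac19+O(\eta)$. From $\bbE(\bar g-z)^2\ge0$ we get $\bbE\bar g^2\ge\frac19-O(\eta)$, and so $\bbE(1-w_1)=O(\eta)$.

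Fact~\ref{f:FKN} now provides a coordinate $\varphi=\varphi(X,e)$ and a choice between $\bone\{\varphi\in S\}$ (the positive case) and $\bone\{\varphi\notin S\}$. The chosen indicator equals $k_e(S)$ except with probability $O(\eta)$.

Unless the case is positive and $\varphi\in S_0$, this indicator vanishes with probability at least $4/9$ given $S_0$. So by~\eqref{eq:mono}, apart from probability $O(\eta)$, the event $k_e(S_0)=1$ implies that the case is positive and $\varphi\in S_0$. But $\bbE k_e(S_0)=\frac1{10}+O(\epsilon)$, while $\bbP(\varphi\in S_0)=\frac1{10}$. Hence the negative case has probability $O(\eta)$, and
\begin{equation}\label{eq:dict}
\bbP\big(k_e(T)\ne\bone\{\varphi\in T\}\big)=O(\eta),\qquad T\in\{S_0,S\}.
\end{equation}
By~\eqref{eq:comp}, $\varphi$ is an $A$-coordinate only with probability $O(\eta)$. We redefine it in that case, so that it is always a $B$-coordinate.

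{\em Step 3: The deciding coordinate is rarely exceptional.} Given $X_{S_0}$, call a $B$-coordinate $f$ {\em balanced} if $|\bbE[B_f|X_{S_0}]|\le0.01$. Let $\calF$ consist of the unbalanced $B$-coordinates outside $S_0$, and of the balanced $f$ for which another balanced $f'$ has $|\bbE[B_fB_{f'}|X_{S_0}]|\ge0.8$.

For a coordinate of the first kind with conditional mean $x$, the less likely value has probability $O(x^2(1-x^2))$. By~\eqref{eq:pol}, concavity and $h(s)=O(s^{7/8})$, these coordinates have total conditional entropy $O(\eta n)$.

The correlated pairs of the second kind form a graph with no isolated vertex. A spanning forest has at least half as many edges as vertices, and each edge has conditional mutual information at least $h(0.495)-h(0.1)>\frac12$. By~\eqref{eq:tc} for $B$, the expected number of these coordinates is $O(\epsilon n)$. Altogether, $H(B_\calF|X_{S_0})=O(\eta n)$.

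Form $S'$ from $S$ by redrawing membership on $\calF$, with probability $4/9$. Given $(X,e)$, the set $S'$ is uniform, so~\eqref{eq:round} and~\eqref{eq:dict} apply to it. Put $\mathcal I:=(S_0,S,X_S)$ and $\mathcal I':=(\mathcal I,S',B_\calF)$. By~\eqref{eq:tc},
\[
\textstyle\sum_eI(A_e;\mathcal I'|\mathcal I)\le O(\epsilon n)+H(B_\calF|X_{S_0})=O(\eta n).
\]
By Pinsker's inequality, passing from $\mathcal I$ to $\mathcal I'$ lowers the mean square error of $A_e$ by only $O(\eta)$ on average.

Restrict attention to the event $e\notin S$. The error given $\mathcal I$ is $\bbP(e\notin S,\varphi\notin S)+O(\eta)$. Given $\mathcal I'$, estimate $A_e$ by $\sgn\mu_e(S)$ if $k_e(S)=1$, and by $k_e(S')\sgn\mu_e(S')$ otherwise. The error of this estimate is at most $\bbP(e\notin S,\varphi\notin S\cup S')+O(\eta)$. The two probabilities differ by $(\frac59)^2\frac49\,\bbP(e\notin S_0,\varphi\in\calF)$. Therefore
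\begin{equation}\label{eq:exc}
\bbP(e\notin S_0,\ \varphi\in\calF)=O(\eta).
\end{equation}

{\em Step 4: The deciding coordinate hardly depends on $X$.} Let $\xi_e:=(\varphi,A_eB_\varphi)$, which is a function of $X$. Let $(f_e,s_e)$ be its most likely value, and let $r_e$ be the probability of all other values.

Predict $\xi_e$ from $X_{S_0\setminus\{e\}}$ as follows; equivalently, condition on $e\notin S_0$. Suppose that $k_e(S_0)=0$ and that some $B$-coordinate $f\notin S_0\cup\calF$ has $|\bbE[A_eB_f|X_{S_0}]|\ge0.9$. Then output $f$ and the sign of this correlation. By the definition of $\calF$, there is at most one such $f$. In all other cases output $(f_e,s_e)$.

Consider the case $\varphi=f\notin S_0$. The set $S_0\cup\{\varphi\}$ has the law of $S_0$ conditioned on containing $\varphi$. So by \eqref{eq:round}, \eqref{eq:dict} and~\eqref{eq:exc}, apart from probability $O(\eta)$, the realized values $a_e,b_f$ satisfy
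\[
f\notin\calF,\quad|\mu_e(S_0)|\le0.01,\quad a_e\mu_e(S_0\cup\{f\})\ge0.99 .
\]
The prediction is then correct, because $a_eb_f\bbE[A_eB_f|X_{S_0}]$ equals
\[
2\,\bbP(B_f=b_f|X_{S_0})\,a_e\mu_e(S_0\cup\{f\})-a_e\mu_e(S_0)>0.9 .
\]

The case $\varphi\in S_0$ has probability $\frac1{10}$ for every $(X,e)$. In that case the default is output, apart from probability $O(\eta)$. So the average prediction error is at most $\frac1{10}\bbE r_e+O(\eta)$.

Apply~\eqref{eq:hb} to the indicator of each value of $\xi_e$, and sum. The variances add up to at least $r_e$. The mean square errors add up to at most twice the prediction error. Thus $\bbE r_e\le\frac6{10}\bbE r_e+O(\eta)$, and so $\bbE r_e=O(\eta)$.

{\em Step 5: Bounding $\eta$.} Draw $A'$ independently from the posterior law of $A$ given $X_S$. Let $\nu_e:=\bbE[A'_e|X_{\bar S}]$. For $e\notin S$, this equals $\bbE[\mu_e(S)|X_{\bar S}]$. By data processing and~\eqref{eq:ha},
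\[
H(A'|X_{\bar S})\ge H(A|A_S)-I(B_S;B_{\bar S}|A_S)=\tfrac n2-O(\epsilon n).
\]
Subadditivity and $\psi(x)\ge x^2/2$ give $\bbE[\nu_e^2\bone\{e\notin S\}]=O(\epsilon)$. By Step 4, \eqref{eq:round} and~\eqref{eq:dict}, we also have $\bbE[\mu_e(\bar S)^2\bone\{f_e\in S\}]=O(\eta)$.

The product $\mu_e(S)\mu_e(\bar S)$ is unchanged when $S$ and $\bar S$ are exchanged, and it does not depend on whether $e\in S$. Hence, by the Cauchy--Schwarz inequality,
\begin{align*}
|\bbE\,\mu_e(S)\mu_e(\bar S)|&=4\big|\bbE\big[\nu_e\mu_e(\bar S)\bone\{f_e\in S,e\notin S\}\big]\big|\\
&=O(\sqrt{\epsilon\eta}).
\end{align*}
So $\eta\le\epsilon^{7/8}+O(\sqrt{\epsilon\eta})$, which forces $\eta=O(\epsilon^{7/8})$.

It follows that $\sum_eH(A_eB_{f_e})=O(\eta^{7/8}n)=O(\epsilon^{3/4}n)$. Finally, $H(A)$ is at most this sum plus the number of distinct values of $f_e$. So the map $e\mapsto f_e$ misses only $O(\epsilon^{3/4}n)$ coordinates. Changing it at that many places makes it a permutation.
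\end{proof}

\subsection{Proof of Proposition~\ref{p:ent}}\label{s:end}
We first show that
\begin{equation}\label{eq:close}
\Lup(V_\tau)\le\Llo(V_\tau)+O(\tau^4).
\end{equation}
Fix $n$, and let $P$ maximize $\Lambda$. We verify the hypotheses of Lemma~\ref{lem:rigid} for each pair $(A_t,B_t)$.

{\em The variance condition.} We use the perturbation method, as in~\cite{GA}. For $\phi$ of mean zero, the second derivative of $\Lambda(P(1+s\phi))$ at $s=0$ is nonpositive. This says that
\begin{align*}
\Var\bbE[\phi|\Sigma^n,O^n]&\le\tfrac13\Var\bbE[\phi|A]+\tfrac13\Var\bbE[\phi|B]\\
&\le\tfrac23\Var\phi .
\end{align*}
Since $\theta_t\ge\frac1{10}$, a sample of $(A_t,B_t)$ of density $\frac1{10}$ can be simulated from the output. This gives~\eqref{eq:hb}.

{\em The entropy condition.} For $\alpha,\beta\in[0,1]^d$, let $F(\alpha,\beta)$ be the entropy of a sample that contains each $A_{t,i}$ with probability $\alpha_t$ and each $B_{t,i}$ with probability $\beta_t$. Put
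\[
\textstyle\Delta(\alpha,\beta):=F(\alpha,\beta)-n\sum_t(\alpha_t+\beta_t-\alpha_t\beta_t).
\]
Let $D_A:=dn-H(A)$ and $D_B:=dn-H(B)$, and define
\[
\ell:=\Delta(\theta,\theta)+\tfrac13(D_A+D_B).
\]

Let $\mathbf e_k$ have ones in its first $k$ places and zeros elsewhere. In the chain rule, condition each sampled $A$-bit on all earlier $A$-bits, ordered by type. This gives, for all $\alpha$ and $\beta$,
\begin{equation}\label{eq:chain}
\textstyle\Delta(\alpha,\beta)\ge\sum_{k=0}^d(\alpha_k-\alpha_{k+1})\Delta(\mathbf e_k,\beta),
\end{equation}
where $\alpha_0=1$ and $\alpha_{d+1}=0$. The same holds in the second argument. At $\alpha=\theta$, all the weights are positive. Moreover,
\[
\Delta(\mathbf e_k,\mathbf e_l)\ge-D_A\bone\{k>0\}-D_B\bone\{l>0\}.
\]
So $\Delta(\theta,\theta)\ge-\frac3{10}(D_A+D_B)$. Thus $\ell\ge0$, and $D_A$, $D_B$ and $|\Delta(\theta,\theta)|$ are all $O(\ell)$.

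We claim the following for any fixed $\beta$. If $\Delta(\theta,\beta)\le O(\ell)$ and $\Delta(\mathbf e_k,\beta)\ge-O(\ell)$ for all $k$, then $|\Delta(\alpha,\beta)|=O(\ell)$ for all $\alpha$.

Indeed, \eqref{eq:chain} at $\theta$ gives $|\Delta(\mathbf e_k,\beta)|=O(\ell)$. The slack in~\eqref{eq:chain} is nonnegative and concave in each $\alpha_t$, and it is $O(\ell)$ at $\theta$. Since $\frac1{10}\le\theta_t\le\frac9{10}$, the slack anywhere is at most $10^d$ times its value at $\theta$. This proves the claim, which also holds with the arguments exchanged.

By~\eqref{eq:chain} in the second argument, $\Delta(\mathbf e_k,\theta)\ge-O(\ell)$. So the claim bounds $\Delta(\cdot,\theta)$. Its exchanged form then bounds each $\Delta(\mathbf e_k,\cdot)$, and, by symmetry, $\Delta(\theta,\cdot)$. A last application gives $|\Delta|=O(\ell)$ everywhere.

Setting the densities of all other types to zero gives~\eqref{eq:ha} with error $O(\epsilon n)$, where $\epsilon:=\ell/n=O(1)$. Lemma~\ref{lem:rigid} now yields an action $\pi$ for which
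\[
E:=(A_{t,i}\oplus B_{t,\pi_t(i)})_{t,i}\quad\text{has}\quad H(E)=O(\epsilon^{3/4}n).
\]

{\em Comparison with $P_\pi$.} Let $\mathsf T(P)$ be the entropy of the tests given the basic forms and the states. Under $P_\pi$ we have $\ell=0$, so
\begin{equation}\label{eq:diff}
n\Lambda(P)-n\Lambda(P_\pi)=-\ell+\mathsf T(P_\pi)-\mathsf T(P).
\end{equation}

Given $E$, all forms are affine functions of $A$, with the same linear parts as under $P_\pi$. Let $J_0$ be the set of bits of $A$ revealed by the basic forms. Let $J_1$ be the set of bits involved in the included tests. Given $A_{J_0}$, the tests define an affine map of $A_{J_1\setminus J_0}$, whose expected rank is $\mathsf T(P_\pi)$.

The entropy of the image of such a map is at least its rank minus the entropy deficit of its argument. Conditioned on $(A_{J_0},E)$, this deficit is at most
\[
\textstyle\sum_{v\in J_1\setminus J_0}\big[1-H(A_v|A_{<v},A_{J_0},E)\big],
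\]
for any fixed ordering of the bits. The set $J_1$ is independent of $J_0$, and it contains each $v$ with probability $O(\tau)$. The same sum over all $v\notin J_0$ is at most $dn-H(A|E)\le D_A+H(E)$. Therefore
\[
\mathsf T(P)\ge\mathsf T(P_\pi)-O(\tau\epsilon^{3/4}n).
\]
By~\eqref{eq:diff}, $\Lambda(P)-\Lambda(P_\pi)\le O(\tau\epsilon^{3/4})-\epsilon\le O(\tau^4)$. This proves~\eqref{eq:close}.

{\em Conclusion.} By Lemma~\ref{lem:val} and~\eqref{eq:close}, there is a constant $c$, computable from the machine, such that both $\Llo(V_\tau)$ and $\Lup(V_\tau)$ lie within $c\tau^4$ of $\lambda_\tau-\tau^3\inf\Psi$.

Suppose that the algorithm in Proposition~\ref{p:ent} exists. Run it in parallel on $V_\tau$ for a sequence $\tau\to0$. Stop when it prints, for some $\tau$, a number below $\lambda_\tau-c\tau^4$.

If the machine halts, then $\inf\Psi=0$ and this never happens. If it does not halt, then $\inf\Psi>0$ and this happens for every $\tau<\inf\Psi/(2c)$. The non-halting machines would thus be recursively enumerable, which is false. This proves Proposition~\ref{p:ent}, and with it Theorems~\ref{t:abc} and~\ref{t:mm}. \qed

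\end{document}
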